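\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathrm{sd}}

\title{A Sharp Mean--Mode Inequality for Sums,\\ with Application to Modal SARIMA Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modal forecasting aims at the most probable future value of a time series. In a linear model this value is determined by the mode of a weighted sum of independent innovations, which is hard to locate because the mode is not additive.
We prove that every mode of a sum of independent log-concave random variables differs from the mean by at most $\sqrt{3}$ times the \emph{largest individual} standard deviation, however many terms there are. The constant is optimal. The result replaces the standard deviation of the sum in the Johnson--Rogers inequality by that of a single term, and it is a continuous counterpart of Darroch's theorem on Bernoulli trials.
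It follows from a finer inequality, which is an equality for any number of identical exponential terms. The inequality extends to $k$ linear forms, whose joint mode is reached from the mean by displacing the equivalent of at most $k$ summands.
For SARIMA models with log-concave innovations, these results locate the modal forecast at every horizon $h$. In integrated models the conditional mean attains a fraction $1-O(1/h)$ of the maximal predictive density, whereas the recursive modal forecast attains an exponentially small fraction whenever the mean and the mode of the innovations differ.
Sharper intervals are obtained for two-piece normal and Laplace innovations.
\end{abstract}

\section{Introduction}

When the innovations of a time series are skewed, its expected future value and its most probable future value are different quantities.
The first is easy to compute in a linear model, because expectations add.
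The second is the mode of a convolution, and it obeys no such rule.
\citet{GML2026} met this difficulty in their Modal SARIMA model.
They showed that setting the future innovations at their mode gives the most probable \emph{path}, and that the most probable \emph{value} at horizon $h$ requires a correction $\delta_h$, which they evaluate numerically.
In their simulations the uncorrected forecast soon falls behind the conditional mean, even when both are judged as forecasts of the mode.
This raises a question that underlies modal forecasting as a whole: as innovations accumulate, how far can the most probable value move from the mean?

Three classical results bear on this question.
\citet{JohnsonRogers1951} proved that the mode of a unimodal distribution is within $\sqrt{3}$ standard deviations of its mean; see \citet{BasuDasGupta1997} for related inequalities and \citet[Lemma~3.4]{KeevashLim2026} for a recent use.
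For a sum of $n$ comparable terms this bound grows like $\sqrt{n}$.
The expansion of \citet{Haldane1942}, made rigorous by \citet{Hall1980}, shows that for identically distributed terms the difference between mean and mode converges, under regularity conditions, to the third cumulant divided by twice the variance.
It gives no bound for a fixed number of terms of unequal sizes, which is the situation in forecasting.
Finally, \citet{Darroch1964} proved that the mode of the number of successes in independent trials is always within one of the mean.
His bound has the desired uniformity, but it concerns Bernoulli variables.
We know of no earlier counterpart for the class of log-concave densities.

This paper establishes such a counterpart with the best possible constant, and develops it in three steps.
First, we prove that if $X_1,\ldots,X_n$ are independent and log-concave, then every mode $M$ of their sum $S$ satisfies
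\[
    |M-\E(S)| \le \sqrt{3}\,\max_{1\le i\le n}\sd(X_i).
\]
The variables may have different shapes and scales, and no smoothness is required.
Second, we extend the inequality to the joint mode of several linear forms, and we deduce that the density at the mean is nearly maximal whenever no term dominates the variance.
Third, we apply these results to SARIMA forecasts, where they determine the growth of $\delta_h$ and account for the simulation findings just described.
The proof writes $M-\E(S)$ as an average of one-dimensional quantities, with weights that are nonnegative by the monotonicity property of \citet{Efron1965}.
The main work lies in a sharp bound for these quantities, which we obtain from the localization method \citep{LovaszSimonovits1993, FradeliziGuedon2004} and a comparison of each density with its decreasing rearrangement.

Section~\ref{sec:prelim} introduces the measure of spread in which the inequality takes its finest form.
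Section~\ref{sec:main} states the main theorems and the two propositions on which they rest, and Section~\ref{sec:density} turns them into bounds on the density.
Section~\ref{sec:forecasting} treats modal forecasting, and Section~\ref{sec:application} compares the bounds with published values of $\delta_h$.
Section~\ref{sec:conclusion} discusses the scope of the results.
All proofs are deferred to Appendix~\ref{app:proofs}.

\section{Log-Concave Densities and the SKD Family}\label{sec:prelim}

A random variable or vector is log-concave if it has a density $f$ such that $\log f$ is concave, the value $-\infty$ being allowed.
We always use the upper semicontinuous version of $f$, and we call any maximizer of $f$ a mode.
Such a density is bounded by $Ce^{-c|x|}$ for some $c,C>0$, and the class is closed under independent sums and surjective linear maps \citep{Ibragimov1956, Prekopa1973, SaumardWellner2014}.

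Let $X$ be a real log-concave variable with density $f$, mean $\mu$ and maximal density $H$.
For $0<t<H$, the set $\{f>t\}$ is an interval, which we call the slice at height $t$.
We denote its endpoints by $a_t<b_t$ and its width by $W_t=b_t-a_t$, so that $\int_0^H W_t\,dt=1$.

\begin{definition}[Spread]\label{def:spread}
The spread of $X$ is
\begin{equation}\label{eq:spread}
    L(X)=\frac12\int_0^H W_t^2\,dt=\frac12\iint\min\{f(x),f(y)\}\,dx\,dy .
\end{equation}
\end{definition}

If a point is drawn uniformly under the graph of $f$, then $L(X)$ is half the expected length of the horizontal chord through it.
Equivalently, $L(X)$ is the mean of the decreasing rearrangement $f^*$, the density on $(0,\infty)$ whose slices are $(0,W_t)$.
Clearly $L(cX+c')=|c|\,L(X)$.
If $f$ is monotone on its support, $L(X)$ is the distance from the mean to the endpoint at which $f$ is largest.

\begin{proposition}[Properties of the spread]\label{prop:spread}
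Let $X$ be log-concave. Then:
\begin{enumerate}
    \item[(a)] $1/(2H)\le L(X)\le 1/H$;
    \item[(b)] $L(X)\le\sqrt{3}\,\sd(X)$, with equality for uniform distributions;
    \item[(c)] if $u$ does not exceed some mode of $X$ and $P(X\ge u)>0$, the conditional distribution of $X$ given $X\ge u$ has spread at most $L(X)$.
\end{enumerate}
\end{proposition}

The innovations of \citet{GML2026} belong to the SKD family, which consists of two-piece densities in the sense of \citet{FS1998}.
For a symmetric kernel $g$, a scale $\sigma>0$ and a skewness parameter $\gamma>0$,
\begin{equation}\label{eq:skd}
    f(y)=\frac{2}{\sigma_++\sigma_-}
    \begin{cases}
        g(y/\sigma_+), & y\ge0,\\
        g(y/\sigma_-), & y<0,
    \end{cases}
    \qquad \sigma_\pm=\frac{\sigma\,(1+\gamma^{\pm2})}{2}.
\end{equation}
With $Z\sim g$, the mode is zero, the mean is $m=(\sigma_+-\sigma_-)\,\E|Z|$, and the spread is $(\sigma_++\sigma_-)\,\E|Z|$.
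The \textbf{Skew-Normal} (SN) and \textbf{Skewed Laplace} (SL) members, given by the standard normal and Laplace kernels, are log-concave.
The \textbf{Skewed Student-$t$} member is not, and it falls outside our results.

\section{The Mode of a Sum}\label{sec:main}

Throughout this section, $X_1,\ldots,X_n$ are independent real log-concave variables with densities $f_i$ and means $\mu_i$.

\subsection{A Single Sum}

\begin{theorem}[Mean--mode inequality]\label{thm:scalar}
Every mode $M$ of $S=X_1+\cdots+X_n$ satisfies
\begin{equation}\label{eq:scalar}
    |M-\E(S)|\le\max_{1\le i\le n}L(X_i)\le\sqrt{3}\,\max_{1\le i\le n}\sd(X_i).
\end{equation}
\end{theorem}

Neither bound can be improved by a constant factor, for any $n$.
If the $X_i$ are standard exponential, then $\E(S)=n$, $M=n-1$ and $L(X_i)=1$, so the first inequality is an equality.
If $X_1$ is uniform on $[-1,1]$ and the other terms are uniform on $[-\varepsilon,\varepsilon]$ with $\varepsilon$ small, then $1-(n-1)\varepsilon$ is a mode, and the right-hand side of~\eqref{eq:scalar} equals one.

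When each density is monotone on its support, \eqref{eq:scalar} is a maximum principle: the distance between mean and mode for the sum is at most the largest such distance among the terms.
By Proposition~\ref{prop:spread}(a), we also have $|M-\E(S)|\le\max_i 1/\max f_i$.

Log-concavity cannot be weakened to unimodality.
A gamma variable with shape $\nu<1$ and unit scale has a decreasing density, spread $\nu$ and standard deviation $\sqrt{\nu}$.
The sum of $n\ge1/\nu$ copies has mean $n\nu$ and mode $n\nu-1$, however small $\nu$ is.

\subsection{Several Linear Forms}

\begin{theorem}[Joint mode]\label{thm:vector}
Let $v_1,\ldots,v_n$ span $\R^k$, and let $S=\sum_{i=1}^nX_iv_i$.
Every mode $M$ of $S$ can be written as
\begin{equation}\label{eq:vector}
    M=\E(S)+\sum_{i=1}^n t_i\,L(X_i)\,v_i,
    \qquad |t_i|\le1,\qquad \sum_{i=1}^n|t_i|\le k .
\end{equation}
In particular, for every $u\in\R^k$, $|\langle u,M-\E(S)\rangle|$ is at most the sum of the $k$ largest of the numbers $L(X_i)\,|\langle u,v_i\rangle|$.
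\end{theorem}

Theorem~\ref{thm:scalar} is the case $k=1$, combined with Proposition~\ref{prop:spread}(b).
The total $k$ in~\eqref{eq:vector} is optimal, as the vertices of a cube with the uniform distribution show.
The statement resembles the Shapley--Folkman lemma \citep{Starr1969}, in that the discrepancy is governed by as many terms as there are dimensions.

\subsection{Conditioning on the Mode}\label{subsec:conditioning}

The argument examines each $X_i$ conditionally on $S=M$.
We call a density \emph{regular} if it is the convolution of a log-concave distribution, possibly degenerate, with a nondegenerate Gaussian one.
A regular density is positive, log-concave and real-analytic, and both it and its gradient decay exponentially.
On the line, its derivative vanishes only at the mode.

\begin{proposition}[Decomposition at the mode]\label{prop:decomposition}
In the setting of Theorem~\ref{thm:vector}, suppose that $v_i\neq0$ and that $S-X_iv_i$ has a regular density $g_i$, for every $i$.
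Let $M$ be a mode of $S$, let $w_i(y)=g_i(M-yv_i)$, and put
\begin{equation}\label{eq:weights}
    \xi_i=\frac{\E\{X_iw_i(X_i)\}}{\E\{w_i(X_i)\}},
    \qquad
    \rho_i=-\frac{\E\{X_iw_i'(X_i)\}}{\E\{w_i(X_i)\}} .
\end{equation}
Then $\E\{w_i'(X_i)\}=0$ and $0\le\rho_i\le1$ for every $i$, and
\begin{equation}\label{eq:decomposition}
    M-\E(S)=\sum_{i=1}^n(\xi_i-\mu_i)\,v_i,
    \qquad
    \sum_{i=1}^n\rho_i=k .
\end{equation}
\end{proposition}

Here $\xi_i=\E(X_i\mid S=M)$.
For $k=1$, $\rho_i$ is the derivative of $\E(X_i\mid S=x)$ at $x=M$, and its nonnegativity is an instance of the theorem of \citet{Efron1965}.
In view of~\eqref{eq:decomposition}, we need the bound $|\xi_i-\mu_i|\le\rho_i\,L(X_i)$, which is the central step of the paper.

\begin{proposition}[One-dimensional inequality]\label{prop:key}
Let $X$ have a regular density and mean $\mu$.
Let $w$ be a positive, bounded, continuously differentiable log-concave function with bounded derivative, such that $\E\{w'(X)\}=0$.
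Then
\begin{equation}\label{eq:key}
    \bigl|\E\{(X-\mu)\,w(X)\}\bigr|\le-L(X)\,\E\{Xw'(X)\}.
\end{equation}
\end{proposition}

For a positive density $f$, the Stein kernel \citep{Stein1986} is
\[
    \tau(y)=\frac{1}{f(y)}\int_y^\infty(x-\mu)f(x)\,dx .
\]
It satisfies $\E\{(X-\mu)w(X)\}=\E\{\tau(X)w'(X)\}$, so that~\eqref{eq:key} would be immediate if $|\tau'|\le L(X)$.
No such pointwise bound holds: for a standard normal density cut off abruptly at a distant point $-R$, the slope of $\tau$ there is close to $R$.
The proof must therefore use the log-concavity of both $f$ and $w$.
When the slopes of the Stein kernels do happen to be bounded, they give a signed version of Theorem~\ref{thm:vector}.

\begin{proposition}[Stein kernels with bounded slopes]\label{prop:stein}
In the setting of Theorem~\ref{thm:vector}, suppose that each $f_i$ is positive and that all difference quotients of its Stein kernel lie in a compact interval $I_i$.
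Then some mode of $S$ equals
\[
    \E(S)-\sum_{i=1}^n\rho_i\,\Delta_i\,v_i,
    \qquad \Delta_i\in I_i,\qquad 0\le\rho_i\le1,\qquad\sum_{i=1}^n\rho_i\le k .
\]
\end{proposition}

\section{The Density at the Mean}\label{sec:density}

Exponential tilting preserves independence and log-concavity, so Theorem~\ref{thm:scalar} gives information about the whole density.
\citet{Pitman1997} used Darroch's theorem in the same way.
Let $S=X_1+\cdots+X_n$ have density $f_S$ and variance $V$, let $\bar\sigma=\max_i\sd(X_i)$, and let $K_i(\lambda)=\log\E(e^{\lambda X_i})$.

\begin{proposition}[Relative density]\label{prop:density}
For independent log-concave $X_1,\ldots,X_n$:
\begin{enumerate}
    \item[(a)] if every $K_i(\lambda)$ is finite, each maximizer $x_\lambda$ of $e^{\lambda x}f_S(x)$ satisfies
    \[
        \Bigl|x_\lambda-\sum_{i=1}^nK_i'(\lambda)\Bigr|\le\sqrt{3}\,\max_{1\le i\le n}K_i''(\lambda)^{1/2};
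    \]
    \item[(b)] $f_S\{\E(S)\}\ge\exp(-11\,\bar\sigma^2/V)\,\max f_S$;
    \item[(c)] if $z=|x-\E(S)|\ge14\,\bar\sigma$, then
    \[
        f_S(x)\le\exp\Bigl(-\min\Bigl\{\frac{z^2}{16V},\frac{z}{4\bar\sigma}\Bigr\}\Bigr)\max f_S .
    \]
\end{enumerate}
\end{proposition}

Part~(a) is a saddlepoint approximation, with an explicit error, to the point at which $\log f_S$ has slope $-\lambda$.
The constants in~(b) and~(c) have not been optimized.
The order in~(b) is correct: for $n$ standard exponential terms, $\bar\sigma^2/V=1/n$, and the logarithm of $\max f_S/f_S\{\E(S)\}$ is asymptotic to $1/(2n)$.

\section{Modal Forecasting}\label{sec:forecasting}

Consider the model
\[
    \alpha(B)\,(1-B)^d(1-B^s)^D\,Y_t=c+\beta(B)\,\epsilon_t
\]
with known parameters, where $B$ is the backshift operator and the autoregressive and moving-average polynomials $\alpha$ and $\beta$ have constant term one and no zeros in the closed unit disc.
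The innovations are independent copies of a log-concave variable $\epsilon$ with a mode at zero and mean $m$.
Write
\[
    \sum_{j\ge0}\psi_jz^j=\frac{\beta(z)}{\alpha(z)(1-z)^d(1-z^s)^D},
    \qquad \Psi_h=\sum_{j=0}^{h-1}\psi_j .
\]
Let $\hat Y_{T+h|T}$ be the recursive forecast, computed with all innovations after time $T$ set to zero. Then
\[
    Y_{T+h}=\hat Y_{T+h|T}+\sum_{j=0}^{h-1}\psi_j\,\epsilon_{T+h-j}.
\]
The conditional mean is $\hat Y_{T+h|T}+m\Psi_h$, and the marginal modal forecast is $\hat Y_{T+h|T}+\delta_h$, where $\delta_h$ is a mode of the last sum.
As in \citet{GML2026}, we score a point forecast by its relative density, the ratio of the predictive density at the forecast to the maximal predictive density.

\begin{proposition}[Modal forecasts at all horizons]\label{prop:forecast}
In the model above:
\begin{enumerate}
    \item[(a)] for every $h\ge1$,
    \begin{equation}\label{eq:delta}
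        |\delta_h-m\Psi_h|\le L(\epsilon)\max_{j<h}|\psi_j|;
    \end{equation}
    \item[(b)] for every $h\ge1$, the relative density of the conditional mean is at least
    \[
        \exp\Bigl(-11\,\max_{j<h}\psi_j^2\Big/\sum_{j<h}\psi_j^2\Bigr);
    \]
    \item[(c)] if $r=d+D\ge1$, then, as $h\to\infty$,
    \[
        \delta_h=\frac{m\,\beta(1)}{\alpha(1)\,s^D\,r!}\,h^r+O(h^{r-1}),
    \]
    and the relative density of the conditional mean is $1-O(1/h)$.
    If also $m\neq0$, the relative density of $\hat Y_{T+h|T}$ is at most $e^{-c_0h}$ for some $c_0>0$ and all large $h$.
\end{enumerate}
\end{proposition}

Thus the distance between the modal forecast and the mean forecast is bounded by the spread of the single most influential innovation.
With one difference this distance stays bounded, while the recursive forecast drifts away from both at a linear rate if $m\ne0$.

For the log-concave members of the SKD family, Proposition~\ref{prop:stein} gives more.

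\begin{proposition}[SN and SL innovations]\label{prop:skd}
Let $\epsilon$ have density~\eqref{eq:skd}.
\begin{enumerate}
    \item[(a)] For the SN member and horizons $h_1<\cdots<h_k$, the conditional joint mode of $(Y_{T+h_1},\ldots,Y_{T+h_k})$ is unique.
    It is obtained by running the model with $\epsilon_{T+i}=(1-t_i)\,m$, for some $t_i\in[0,1]$ with $\sum_it_i\le k$.
    In particular, $m\Psi_h-\delta_h$ lies in the convex hull of $0$ and the numbers $m\psi_j$, $j<h$.
    \item[(b)] For the SL member, $m\Psi_h-\delta_h$ lies in the convex hull of the numbers $\sigma_+\psi_j$ and $-\sigma_-\psi_j$, $j<h$.
\end{enumerate}
\end{proposition}

Part~(a) connects the two targets distinguished by \citet[Propositions~5 and~6]{GML2026}.
For a complete path there are as many coordinates as innovations, and all innovations move from their mean to their mode.
For a single horizon, the innovations together make at most one such move.

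It remains to ask when no correction is needed at all.
\citet{Burdick1972} proved a related characterization for medians.

\begin{proposition}[Exactness requires symmetry]\label{prop:symmetry}
Let $\epsilon_0,\epsilon_1,\ldots$ be independent copies of a log-concave variable with mean $m$.
Then $m\sum_j\psi_j$ is a mode of $\sum_j\psi_j\epsilon_j$ for every finite family of positive weights if and only if $\epsilon_0$ is symmetric about $m$.
Zero is a mode for every such family if and only if $\epsilon_0$ is symmetric about zero.
\end{proposition}

\section{Application: A Seasonal Design with Skew-Normal Innovations}\label{sec:application}

For SN innovations with $\gamma>1$ and nonnegative weights, Proposition~\ref{prop:skd}(a) reads
\begin{equation}\label{eq:interval}
    m\Bigl(\Psi_h-\max_{j<h}\psi_j\Bigr)\le\delta_h\le m\Psi_h .
\end{equation}
The modal forecast then lies between the recursive forecast and the conditional mean, and it is nearer to the mean whenever $\Psi_h>2\max_{j<h}\psi_j$.

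In the forecasting experiment of \citet{GML2026}, $\sigma=1$ and the differenced series has weights $\psi_0=1$ and $\psi_j=0.8\times0.5^{j-1}$ for $1\le j\le11$.
Table~\ref{tab:bounds} sets the values of $\delta_h$ reported there beside~\eqref{eq:interval}.
Since $\Psi_3=2.2$, the conditional mean is provably the closer of the two forecasts for $3\le h\le12$ and every $\gamma>1$.

\begin{table}[!htbp]
\centering\small
\caption{The bounds~\eqref{eq:interval} and the values of $\delta_h$ in Table~8 of \citet{GML2026}.}
\label{tab:bounds}
\begin{tabular}{rr rrr rrr}
\toprule
& & \multicolumn{3}{c}{$\gamma=1.5$, $m=0.720$} & \multicolumn{3}{c}{$\gamma=2.5$, $m=2.430$}\\
\cmidrule(lr){3-5}\cmidrule(lr){6-8}
$h$ & $\Psi_h$ & Lower & $\delta_h$ & Upper & Lower & $\delta_h$ & Upper\\
\midrule
2  & 1.800 & 0.58 & 0.92 & 1.30 & 1.94 & 3.25 & 4.37\\
6  & 2.550 & 1.12 & 1.50 & 1.84 & 3.77 & 5.17 & 6.20\\
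12 & 2.599 & 1.15 & 1.54 & 1.87 & 3.89 & 5.30 & 6.31\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have shown that the distance between mean and mode does not accumulate when independent log-concave variables are added.
It is at most the largest individual spread, and for $k$ linear forms it is controlled by $k$ terms.
For SARIMA models, this places the most probable value near the conditional mean and bounds, at every horizon, what can be gained in predictive density by forecasting the mode.

Two questions are left open.
The first is the form of a sharp inequality for heavy-tailed innovations such as the Skewed Student-$t$, for which Haldane's formula indicates that third moments must enter.
The second is whether, for independent log-concave \emph{vectors} $X_i$ in $\R^k$ with dependent coordinates, $|\langle u,M-\E(S)\rangle|$ is bounded by a universal multiple of $k\max_i\sd\langle u,X_i\rangle$.

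\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Proofs}\label{app:proofs}

Integrals with respect to $t$ run over $(0,H)$, and we often drop the subscript from $a_t$, $b_t$ and $W_t$.
As $t$ increases, $a_t$ is nondecreasing, while $b_t$ and $W_t$ are nonincreasing.
Since $\mu=\frac12\int(a+b)\,W\,dt$,
\begin{equation}\label{eq:kappa}
    \kappa:=\mu-L(X)=\int a\,W\,dt .
\end{equation}
In particular, $\kappa$ does not exceed any mode of $X$.
The rearrangement $f^*$ is log-concave, because $x\mapsto W_{e^{-x}}$ is concave.
By Chebyshev's inequality we mean that two functions monotone in the same direction have nonnegative covariance.

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
Write $L=L(X)$.
For~(a), the Cauchy--Schwarz inequality gives $1=(\int W\,dt)^2\le2HL$.
Since $f^*$ is log-concave with $f^*(0+)=H$, we have $f^*(x+y)\le f^*(x)f^*(y)/H$ for $x,y>0$.
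Integrating over both variables gives $L\le1/H$.

For~(b), $X$ is a mixture of uniform distributions on the slices, with mixing probability $W\,dt$. Hence
\[
    \mathrm{var}(X)\ge\frac1{12}\int W^2\,W\,dt\ge\frac1{12}\Bigl(\int W^2\,dt\Bigr)^2=\frac{L^2}{3},
\]
with equality for a uniform distribution.

For~(c), let $\pi=P(X\ge u)$, $\tilde W=b-\max(a,u)$ and $U=W-\tilde W=(u-a)_+$.
The conditional density has maximum $H/\pi$ and spread $\tilde L=\int\tilde W^2\,dt/(2\pi)$, so that $\tilde L\le\pi/H$ by~(a).
Both $\tilde W$ and $U$ are nonincreasing in $t$, with integrals $\pi$ and $1-\pi$.
By Chebyshev's inequality,
\[
    L\ge\frac12\int\tilde W^2\,dt+\int\tilde W\,U\,dt\ge\pi\tilde L+\frac{\pi(1-\pi)}{H}\ge\tilde L . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decomposition}]
For every $i$, the density of $S$ is $f_S(x)=\E\{g_i(x-X_iv_i)\}$.
Likewise, $q_i(x)=\E\{X_i\,g_i(x-X_iv_i)\}$ is the density of the signed measure $\E(X_i;S\in dx)$.
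These functions are continuously differentiable, and $S=\sum_iX_iv_i$ implies
\begin{equation}\label{eq:identity}
    \sum_{i=1}^nq_i(x)\,v_i=x\,f_S(x),\qquad x\in\R^k .
\end{equation}
At $x=M$ we have $f_S(M)=\E\{w_i(X_i)\}$ and $q_i(M)=\xi_if_S(M)$, which gives the first identity in~\eqref{eq:decomposition}.
Since $\nabla f_S(M)=0$,
\[
    \E\{w_i'(X_i)\}=-\langle v_i,\nabla f_S(M)\rangle=0 .
\]
Moreover $\langle v_i,\nabla q_i(M)\rangle=\rho_if_S(M)$.
Taking the divergence of~\eqref{eq:identity} at $M$ therefore gives $\sum_i\rho_i=k$.

The function $w_i$ is log-concave and vanishes at infinity, so it has a maximizer $y_i$. Then
\begin{equation}\label{eq:rho_positive}
    \rho_if_S(M)=\E\{-(X_i-y_i)\,w_i'(X_i)\},
\end{equation}
and the integrand is nonnegative.
Finally, let $M_i$ be a mode of $X_i$ and let $df_i$ be the distributional derivative of $f_i$.
Integration by parts gives $\int w_i\,df_i=0$ and
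\[
    \rho_if_S(M)=\int w_if_i\,dy+\int(y-M_i)\,w_i\,df_i\le f_S(M),
\]
because $(y-M_i)\,df_i$ is a nonpositive measure.
\end{proof}

\paragraph{Localization.}
We use the following case of Theorems~1 and~2 of \citet{FradeliziGuedon2004}.
Let $F_1$ and $F_2$ be continuous on a compact interval.
Consider the log-concave probability measures $P$ on this interval, point masses included, that satisfy $\int F_1\,dP\ge0$.
If there are any, the minimum of $\int F_2\,dP$ over them is attained either at a point mass, or at a measure with $\int F_1\,dP=0$ whose density is proportional to $e^{-\lambda y}$ on a subinterval and zero elsewhere.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $f$ be the density of $X$, let $M$ be its mode, and write $L=L(X)$ and $\kappa=\mu-L$.
After integration by parts the hypothesis reads
\begin{equation}\label{eq:constraint}
    \int f'\,w\,dy=0 .
\end{equation}
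By the reflection $y\mapsto-y$, it suffices to prove one of the two inequalities in~\eqref{eq:key}, namely
\begin{equation}\label{eq:goal}
    \int\Gamma\,w\,dy\ge0,
    \qquad
    \Gamma=(y-\mu)f+L\,(yf)'=(y-\kappa)f+L\,yf' .
\end{equation}
Under~\eqref{eq:constraint}, this statement is invariant under a common translation or positive rescaling of $f$ and $w$.

\medskip\noindent\emph{Step 1: reduction to exponential weights.}
We claim that it is enough to prove~\eqref{eq:goal} for the functions
\begin{equation}\label{eq:needle}
    w(y)=e^{-\lambda y}\,\mathbb{I}(u\le y\le v),\qquad u<v,\quad\lambda\in\R,
\end{equation}
that satisfy~\eqref{eq:constraint}.
Suppose that this has been done, and let $w$ be as in the proposition.
Since $f'>0$ to the left of $M$ and $f'<0$ to the right, there are compact intervals $I$ increasing to $\R$ with $\int_If'w\,dy=0$.
Fix such an $I$ and $\eta>0$.
The only zero of $f'$ is $M$, and $\Gamma(M)=(M-\kappa)f(M)\ge0$.
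By compactness, there is a constant $C$ such that $\Gamma+Cf'\ge-\eta$ on $I\cap\{f'\ge0\}$.
Localization with $F_1=f'$ and $F_2=\Gamma+Cf'$ now gives $\int_I\Gamma w\,dy\ge-\eta\int_Iw\,dy$.
Letting $\eta\to0$ and then $I\uparrow\R$ proves the claim.

From now on $w$ has the form~\eqref{eq:needle}, and~\eqref{eq:constraint} forces $u<M<v$.

\medskip\noindent\emph{Step 2: the case $\lambda\le0$.}
Let $Q(y)=\int_y^\infty(x-\mu)f(x)\,dx\ge0$, so that $\tau=Q/f$.
We first show that
\begin{equation}\label{eq:tau_bound}
    \tau(y)\le L\,(y-\kappa),\qquad y\ge M .
\end{equation}
Put $W_-=M-a$, $W_+=b-M$ and $\pi_\pm=\int W_\pm\,dt$, so that $\pi_++\pi_-=1$.
From $\mu-M=\frac12\int(W_+^2-W_-^2)\,dt$ and~\eqref{eq:kappa},
\[
    Q(M)=\frac{\pi_-}{2}\int W_+^2\,dt+\frac{\pi_+}{2}\int W_-^2\,dt,
    \qquad
    M-\kappa=\int W_-^2\,dt+\int W_-W_+\,dt .
\]
We have $HL\ge1/2$ by Proposition~\ref{prop:spread}(a), $H\int W_-W_+\,dt\ge\pi_-\pi_+$ by Chebyshev's inequality, and $\pi_+L\ge\frac12\int W_+^2\,dt$ by Proposition~\ref{prop:spread}(c) with truncation at $M$. Hence
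\[
    HL\,(M-\kappa)\ge\frac12\int W_-^2\,dt+\pi_-\pi_+L\ge Q(M).
\]
Thus $G=L\,(y-\kappa)f-Q$ satisfies $G(M)\ge0$.
Its derivative is $G'=(y-\kappa)(f+Lf')$.
On $[M,\infty)$ this derivative changes sign at most once, from positive to negative, because $f'/f$ is nonincreasing.
As $G(y)\to0$ for $y\to\infty$, we conclude that $G\ge0$ on $[M,\infty)$, which is~\eqref{eq:tau_bound}.

Next let $R(y)=Ly-\tau(y)$. Then
\[
    (Rf)'=\Gamma,\qquad R'=y-\kappa+\tau f'/f .
\]
We show that $R'\ge0$ on $[\kappa,\infty)$.
This is clear on $[\kappa,M]$.
For $y>M$, put $\ell=-f'(y)/f(y)>0$; we need $\ell\,\tau(y)\le y-\kappa$.
If $\ell\le1/L$, this follows from~\eqref{eq:tau_bound}.
If $\ell>1/L$, we use $\ell f(x)\le-f'(x)$ for $x\ge y$ to obtain
\[
    \ell\,Q(y)=\int_y^\infty\{\ell\,(x-\kappa)-\ell L\}f(x)\,dx
    \le\int_y^\infty\{-(x-\kappa)f'(x)-f(x)\}\,dx=(y-\kappa)f(y).
\]

It follows that $R(y)\le R(v)$ for $\kappa\le y\le v$.
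For $y<\kappa$, \eqref{eq:tau_bound} gives $R(y)\le L\kappa\le R(v)$ as well.
Using~\eqref{eq:constraint} and integrating by parts,
\[
    \int_u^v\Gamma w\,dy=\int_u^v\bigl[\{R-R(v)\}f\bigr]'\,w\,dy
    =\{R(v)-R(u)\}f(u)w(u)+\int_u^v\{R(v)-R\}\,f\,w'\,dy .
\]
Both terms are nonnegative, since $w'=-\lambda w\ge0$ on $(u,v)$.

\medskip\noindent\emph{Step 3: normalization and truncation for $\lambda>0$.}
After a translation, a rescaling, and multiplication of $w$ by a constant, we may assume that $w(y)=e^{-y}\,\mathbb{I}(0\le y\le v)$.
Inequality~\eqref{eq:goal} is then
\[
    \int_0^v(\mu-y)f\,e^{-y}\,dy\le L\int_0^v(yf)'\,e^{-y}\,dy .
\]
The integral on the right equals $vf(v)e^{-v}+\int_0^vyf\,e^{-y}\,dy$, which is nonnegative.
Conditioning on $X\ge0$ multiplies $f$ by a constant on $[0,v]$, increases $\mu$, and, by Proposition~\ref{prop:spread}(c), does not increase $L$.
It is therefore enough to prove the inequality for the conditional density.

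In the rest of the proof, $f$ denotes this conditional density and $f'$ its derivative on $(0,\infty)$.
The quantities $\mu$, $L$, $\kappa$, $H$, $\Gamma$ and the slices all refer to it.
Thus $a\ge0$, $\kappa\ge0$, and $a_t=0$ for $t\le f(0)$.

Integrating~\eqref{eq:constraint} by parts gives
\[
    f(0)=e^{-v}f(v)+\int_0^vf\,e^{-y}\,dy,
\]
so $f(0)$ is a weighted average of the values of $f$ on $[0,v]$.
If $f(v)>f(0)$, unimodality would give $f\ge f(0)$ on $[0,v]$, and the average would exceed $f(0)$.
Hence $f(v)\le f(0)$.
Since $b_t>v$ implies $t<f(v)$, we obtain
\begin{equation}\label{eq:anchored}
    b_t>v\quad\Longrightarrow\quad a_t=0 .
\end{equation}
The substitution $t=f(y)$ on each side of $M$ gives
\begin{equation}\label{eq:slices}
\begin{aligned}
    \int_0^\infty yf'\,w\,dy&=\int N_t\,dt, & N_t&=a\,w(a)-b\,w(b),\\
    \int_0^\infty\Gamma\,w\,dy&=\int J_t\,dt, & J_t&=\int_a^b(y-\kappa)\,w\,dy+L\,N_t .
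\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 4: the bound $\kappa\le1$.}
Let $\omega_t=e^{-\min(b_t,v)}$.
Both $\omega_t$ and $a_t$ are nondecreasing, and $\kappa$ is the mean of $a_t$ under the probability measure $W\,dt$.
Chebyshev's inequality gives
\begin{equation}\label{eq:chebyshev}
    \int\omega\,W\,(a-\kappa)\,dt\ge0 .
\end{equation}
Moreover,
\begin{equation}\label{eq:N_bound}
    N_t\ge\omega\,W\,(a-1)\qquad\text{for all }t .
\end{equation}
Indeed, if $b\le v$, then $N_t=e^{-b}\{a\,(e^W-1)-W\}$, and $e^W-1\ge W$.
If $b>v$, then $a=0$ by~\eqref{eq:anchored}, so $N_t=0$ and the right-hand side is negative.
By~\eqref{eq:constraint}, \eqref{eq:slices}, \eqref{eq:N_bound} and~\eqref{eq:chebyshev},
\[
    0\ge\int_0^\infty(y-M)f'\,w\,dy=\int N_t\,dt\ge\int\omega\,W\,(a-1)\,dt\ge(\kappa-1)\int\omega\,W\,dt .
\]
Therefore $\kappa\le1$.

\medskip\noindent\emph{Step 5: comparison with the decreasing rearrangement.}
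For $x>0$, let
\[
    \chi(x)=\int_0^xy\,w(y)\,dy-L\,x\,w(x)=
    \begin{cases}
        e^{-x}\{e^x-1-(1+L)x\}, & x\le v,\\
        1-(1+v)e^{-v}, & x>v .
    \end{cases}
\]
The rearrangement $f^*$ is positive and log-concave on $(0,\infty)$, and its slices are $(0,W_t)$. Hence
\[
    \int\chi(W_t)\,dt=\int_0^\infty y\,\{f^*+L\,(f^*)'\}\,w\,dy .
\]
The function $y\{f^*+L(f^*)'\}$ has integral $L-L=0$, and by log-concavity it changes sign at most once, from positive to negative.
As $w$ is nonincreasing on $(0,\infty)$, it follows that $\int\chi(W_t)\,dt\ge0$.

The function $\chi$ changes sign exactly once, from negative to positive, because $(e^x-1)/x$ increases from one and $\chi>0$ beyond $v$.
There is thus a height $t_0$ such that $\chi(W_t)\ge0$ for $t<t_0$ and $\chi(W_t)\le0$ for $t>t_0$.
Since $e^{-a_t}$ is nonincreasing,
\begin{equation}\label{eq:rearranged}
    \int e^{-a}\,\chi(W)\,dt\ge e^{-a_{t_0}}\int\chi(W)\,dt\ge0 .
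\end{equation}

\medskip\noindent\emph{Step 6: conclusion for $\lambda>0$.}
We claim that, for every $t$,
\begin{equation}\label{eq:pointwise}
    J_t-(1-\kappa)\,e^{-a}\chi(W)\ge(1+L)\,\omega\,W\,(a-\kappa).
\end{equation}
If $b\le v$, then
\[
    \int_a^b(y-\kappa)e^{-y}\,dy=N_t+(1-\kappa)\,e^{-b}(e^W-1),
    \qquad
    e^{-a}\chi(W)=e^{-b}\{e^W-1-(1+L)W\}.
\]
The left-hand side of~\eqref{eq:pointwise} therefore equals $(1+L)\{N_t+(1-\kappa)\,\omega W\}$, and the claim follows from~\eqref{eq:N_bound}.
If $b>v$, then $a=0$, $W>v$ and $J_t=\chi(W)-\kappa(1-e^{-v})$.
The left-hand side equals $-\kappa ve^{-v}$ and the right-hand side equals $-(1+L)\,\kappa We^{-v}$, so the claim holds again.

Integrating~\eqref{eq:pointwise}, and using $\kappa\le1$, \eqref{eq:chebyshev} and~\eqref{eq:rearranged}, we obtain $\int J_t\,dt\ge0$.
By~\eqref{eq:slices}, this is~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:scalar} and~\ref{thm:vector}]
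It suffices to prove Theorem~\ref{thm:vector}, and terms with $v_i=0$ may be dropped.
Let $\mathcal{Z}$ be the compact convex set of all points on the right-hand side of~\eqref{eq:vector}.

We first show that $\mathcal{Z}$ contains some mode.
For $\varepsilon>0$, replace each $X_i$ by $X_i+\varepsilon Z_i$, and append $2k$ further terms of the form $\varepsilon Ze_l$, two for each coordinate vector $e_l$.
Here the variables $Z_i$ and $Z$ are all standard normal, and independent of each other and of the $X_i$.
The new sum is $S+\varepsilon Z'$ for a nondegenerate Gaussian vector $Z'$.
Each of its scalar variables has a regular density, and so does the sum with any one term removed.
Let $M_\varepsilon$ be a mode of the new sum.
Propositions~\ref{prop:decomposition} and~\ref{prop:key} apply and give
\[
    M_\varepsilon=\E(S)+\sum_{i=1}^nt_i\,L(X_i+\varepsilon Z_i)\,v_i+O(\varepsilon),
    \qquad |t_i|\le\rho_i\le1,\qquad\sum_{i=1}^n\rho_i\le k,
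\]
where the remainder comes from the appended terms, whose spread is proportional to $\varepsilon$.
As $\varepsilon\to0$, the density of $X_i+\varepsilon Z_i$ converges to $f_i$ almost everywhere under a common bound $Ce^{-c|x|}$.
By~\eqref{eq:spread} and dominated convergence, $L(X_i+\varepsilon Z_i)\to L(X_i)$.
Along a subsequence, $M_\varepsilon$ thus converges to a point $M_0\in\mathcal{Z}$.

Let $f_S$ and $f_\varepsilon$ be the densities of $S$ and $S+\varepsilon Z'$.
For $x$ in the interior of the support of $f_S$,
\[
    f_S(x)=\lim f_\varepsilon(x)\le\limsup f_\varepsilon(M_\varepsilon)=\limsup\E\{f_S(M_\varepsilon-\varepsilon Z')\}\le f_S(M_0),
\]
because $f_S$ is bounded and upper semicontinuous.
The supremum of a log-concave density over the interior of its support is its maximum, so $M_0$ is a mode.

Now let $M$ be any mode, and fix $u\in\R^k$.
For small $\eta>0$, let $X_i^\eta$ be independent with densities proportional to $e^{\eta\langle u,v_i\rangle y}f_i(y)$.
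These variables are log-concave, and $\sum_iX_i^\eta v_i$ has density proportional to $e^{\eta\langle u,x\rangle}f_S(x)$.
By the first part, this density has a maximizer $M^\eta$ in the corresponding set $\mathcal{Z}^\eta$.
From
\[
    e^{\eta\langle u,M\rangle}f_S(M)\le e^{\eta\langle u,M^\eta\rangle}f_S(M^\eta)\le e^{\eta\langle u,M^\eta\rangle}f_S(M)
\]
we get $\langle u,M\rangle\le\max_{x\in\mathcal{Z}^\eta}\langle u,x\rangle$.
As $\eta\to0$, the means and spreads of the $X_i^\eta$ converge to those of the $X_i$, again by dominated convergence.
Hence $\langle u,M\rangle\le\max_{x\in\mathcal{Z}}\langle u,x\rangle$ for every $u$, and so $M\in\mathcal{Z}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stein}]
Drop the terms with $v_i=0$ and append the $2k$ Gaussian terms of the preceding proof, leaving the $X_i$ unchanged.
Proposition~\ref{prop:decomposition} applies to the new sum.
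With $y_i$ a maximizer of $w_i$ and $\tau_i$ the Stein kernel of $X_i$,
\[
    \E\{(X_i-\mu_i)\,w_i(X_i)\}=\E\bigl[\{\tau_i(X_i)-\tau_i(y_i)\}\,w_i'(X_i)\bigr].
\]
The integrand on the right is minus the nonnegative integrand of~\eqref{eq:rho_positive}, multiplied by a difference quotient of $\tau_i$.
Therefore $\xi_i-\mu_i=-\rho_i\Delta_i$ for some $\Delta_i\in I_i$.
The appended terms have constant Stein kernels and contribute nothing to the first sum in~\eqref{eq:decomposition}.
Letting $\varepsilon\to0$ along a subsequence, as before, gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Part~(a) is Theorem~\ref{thm:scalar} for the tilted variables, whose means and variances are $K_i'(\lambda)$ and $K_i''(\lambda)$.

The third central moment of a log-concave variable is at most twice the cube of its standard deviation in absolute value \citep[Lemma~2]{BubeckEldan2015}.
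Applied to the tilted variables, this gives $|K_i'''|\le2(K_i'')^{3/2}$, so that $(K_i'')^{-1/2}$ is $1$-Lipschitz.
The domain of $K_i$ is open, because log-concave densities have exponential tails, and it cannot end at a point up to which $K_i''$ stays bounded.
Hence, for $0\le\lambda<1/\bar\sigma$,
\[
    \frac{\sd(X_i)}{1+\lambda\bar\sigma}\le K_i''(\lambda)^{1/2}\le\frac{\sd(X_i)}{1-\lambda\bar\sigma}.
\]
Integrating $\sum_iK_i''$ and using~(a), we find
\begin{equation}\label{eq:tilted}
    \frac{V\lambda}{1+\lambda\bar\sigma}-\frac{\sqrt3\,\bar\sigma}{1-\lambda\bar\sigma}
    \le x_\lambda-\E(S)\le
    \frac{V\lambda+\sqrt3\,\bar\sigma}{1-\lambda\bar\sigma}.
\end{equation}

For~(b), every log-concave density on the line has at least $1/e$ of its maximal value at its mean \citep{Fradelizi1997}.
This settles the case $V\le11\bar\sigma^2$.
Otherwise, assume by reflection that some mode $M$ satisfies $M\le\E(S)$, and take $\lambda=4\bar\sigma/V$.
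Then $\lambda\bar\sigma<4/11$, and the left-hand side of~\eqref{eq:tilted} is positive.
The log-concave function $e^{\lambda x}f_S(x)$ is therefore nondecreasing on $[M,\E(S)]$.
By Theorem~\ref{thm:scalar},
\[
    f_S\{\E(S)\}\ge e^{-\sqrt3\lambda\bar\sigma}f_S(M)=e^{-4\sqrt3\,\bar\sigma^2/V}f_S(M),
\]
and $4\sqrt3<11$.

For~(c), assume that $x=\E(S)+z$, and take $\lambda=\min\{z/(8V),1/(2\bar\sigma)\}$.
By~\eqref{eq:tilted}, $x_\lambda-\E(S)\le z/4+2\sqrt3\,\bar\sigma\le z/2$.
Hence $f_S(x)\le e^{-\lambda(x-x_\lambda)}f_S(x_\lambda)\le e^{-\lambda z/2}\max f_S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forecast}]
Parts~(a) and~(b) are Theorem~\ref{thm:scalar} and Proposition~\ref{prop:density}(b) for the nonzero terms $\psi_j\epsilon_{T+h-j}$.

For~(c), the generating function of the $\psi_j$ has a pole of order $r$ at $1$, poles of order at most $r$ at the other $s$-th roots of unity, and no other pole in the closed unit disc.
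Partial fractions give
\[
    \max_{j<h}|\psi_j|=O(h^{r-1}),
    \qquad
    \Psi_h=\frac{\beta(1)}{\alpha(1)\,s^D\,r!}\,h^r+O(h^{r-1}).
\]
The expansion of $\delta_h$ now follows from~\eqref{eq:delta}.
Since $\sum_{j<h}\psi_j^2\ge\Psi_h^2/h$, the exponent in~(b) is $O(1/h)$.
If $m\ne0$, the distance $z=|m\Psi_h|$ from the recursive forecast to the conditional mean has exact order $h^r$, whereas $\bar\sigma=O(h^{r-1})$ and $V=O(h^{2r-1})$.
Proposition~\ref{prop:density}(c) gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:skd}]
For the SN member, let $\Lambda(x)=g(x)^{-1}\int_x^\infty g(y)\,dy$ be Mills' ratio.
It satisfies $\Lambda'(x)=x\Lambda(x)-1\in[-1,0)$ for $x\ge0$.
Direct integration gives
\[
    \tau(y)=
    \begin{cases}
        \sigma_+^2-m\,\sigma_+\,\Lambda(y/\sigma_+), & y\ge0,\\
        \sigma_-^2+m\,\sigma_-\,\Lambda(-y/\sigma_-), & y<0 .
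    \end{cases}
\]
The Stein kernel is continuous, so all its difference quotients lie between $0$ and $m$.

The vector of future values is an affine function of $\epsilon_{T+1},\ldots,\epsilon_{T+h_k}$, and its linear part has rank $k$ because $\psi_0=1$.
The joint density of these innovations is $e^{-c_1|y|^2}$ times a log-concave function, for some $c_1>0$.
Integrating over the kernel of the linear part preserves this form \citep{Prekopa1973}, so the predictive density is strictly log-concave and its mode is unique.
Proposition~\ref{prop:stein} now gives~(a), with $t_i\,m=\rho_i\Delta_i$.

For the SL member, $\tau(y)=\sigma_+(y+\sigma_-)$ for $y\ge0$ and $\tau(y)=\sigma_-(\sigma_+-y)$ for $y<0$.
Its difference quotients lie in $[-\sigma_-,\sigma_+]$.
The mode $\delta_h$ is unique by \citet[Proposition~6(a)]{GML2026}, and Proposition~\ref{prop:stein} with $k=1$ gives~(b), since the stated convex hull contains zero.
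\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:symmetry}]
A symmetric log-concave density is maximal at its centre, which proves sufficiency in both statements.

Conversely, let $U_j=\epsilon_j-m$ have density $f$ and variance $\varsigma^2$.
Suppose that zero is a mode of $\psi U_0+N^{-1/2}\sum_{j=1}^NU_j$ for all $\psi>0$ and $N\ge1$.
By the local limit theorem for bounded densities, the density of this sum converges uniformly to that of $\psi U_0+\varsigma Z$, with $Z$ an independent standard normal variable.
The limit is therefore maximal at zero, and its derivative vanishes there:
\[
    \int_0^\infty y\,\{f(y)-f(-y)\}\exp\Bigl(-\frac{\psi^2y^2}{2\varsigma^2}\Bigr)dy=0
    \qquad\text{for all }\psi>0 .
\]
Uniqueness of Laplace transforms gives $f(y)=f(-y)$ almost everywhere.

Finally, if zero is a mode of $\epsilon_1+\cdots+\epsilon_N$ for every $N$, Theorem~\ref{thm:scalar} gives $N|m|\le L(\epsilon_0)$.
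Hence $m=0$, and the second statement reduces to the first.
\end{proof}

\end{document}
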